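\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\jt}{\langle\tau\rangle}
\newcommand{\Hs}{H^s_{(0)}}
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}
\renewcommand{\Re}{\mathrm{Re}}
\renewcommand{\Im}{\mathrm{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\title{Controllability of NLS from a single point\\ in the vicinity of solitary waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the focusing or defocusing cubic NLS on $(0,1)$, with zero boundary conditions and one complex control acting through a Dirac mass at a fixed point $a$. Without the nonlinearity, controllability fails at every rational $a$. With it, local exact controllability holds near each nonlinear ground state if and only if $a\ne\frac12$. The time is arbitrary, the states lie in $H^3_{(0)}$ and the controls in $L^2$. Near an excited state at most finitely many points are excluded. For each $a\ne\frac12$ and each time, local exact controllability also holds along the free solutions starting in an open dense set. The proof uses boundary layers at $a$, which the nonlinearity turns into dipole sources, and the recursion operator of NLS.
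\end{abstract}

\section{Introduction}

Lange and Teismann \cite{LT} proved that the focusing cubic NLS on an interval is exactly controllable near its ground state, in large time, by a control distributed over an arbitrarily small subinterval. Distributed control is now well understood. Local results are due to Rosier and Zhang \cite{RZ}, global ones in large time to Laurent \cite{La}, and global ones in small time, on the circle, to Niu and Xiang \cite{NX}.

We ask what is left of the theorem of \cite{LT} when the subinterval shrinks to a point $a\in(0,1)$. The control problem is
\begin{subequations}\label{NLS}
\begin{align}
iy_t&=-y_{xx}-\eps|y|^2y+u(t)\delta_a(x)\qquad(x\in(0,1),\ t\in(0,T)),\label{NLSa}\\
y(t,0)&=y(t,1)=0,\\
y(0,x)&=y_0(x),\qquad y(T,x)=y_1(x),
\end{align}
\end{subequations}
where $\eps=\pm1$ and $u$ is complex valued.

The linear equation ($\eps=0$) suggests that little is left. There the control enters the $n$th mode with the factor $\sin n\pi a$. If $a$ is rational, infinitely many modes are out of reach. If $a$ is a Liouville number, $L^2$ controls do not reach all the states of any finite Sobolev regularity. Such Diophantine conditions are typical of pointwise control; see \cite{DZ,AS}. A stationary real potential does not help, since the nodes of its eigenfunctions are dense. We show that near the nonlinear ground state all these obstructions disappear, except for the reflection symmetry at $a=\frac12$.

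Write $\lambda_n=\pi^2n^2$ and $f_n=\int_0^1f\sin n\pi x\,dx$. Let $\ell^2_s$ be the space of sequences with $\sum n^{2s}|f_n|^2<\infty$, and $\Hs$ the corresponding space of functions, with norm $\|\cdot\|_s$. These are the odd elements of $H^s(\R/2\Z)$. A \emph{solution} is a function in $C([0,T];L^\infty(0,1))$ satisfying \eqref{NLSa} when tested against each $\sin n\pi x$. By Gronwall's lemma in $L^2$, it is determined by $y_0$ and $u$. Solutions with $u=0$ are called \emph{free}; they are global for data in $\Hs$, $s\ge1$.

Let $s\ge3$ and $T>0$. We call \eqref{NLS} \emph{locally controllable along} a free solution $\varphi\in C(\R;\Hs)$ if there are $\delta,C>0$ with the following property. Whenever $y_0,y_1\in\Hs$ satisfy
\[
d:=\|y_0-\varphi(0)\|_s+\|y_1-\varphi(T)\|_s<\delta,
\]
problem \eqref{NLS} is solved by a control $u\in H^{(s-3)/2}(\R)$ supported in $[0,T]$, of norm at most $Cd$. For $s=3$ this is an $L^2$ control.

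A \emph{bound state} is a real solution $\phi\not\equiv0$ of
\begin{equation}\label{bound}
-\phi''+\mu\phi-\eps\phi^3=0,\qquad\phi(0)=\phi(1)=0 .
\end{equation}
It gives the free solution $e^{i\mu t}\phi$. The positive bound state is the \emph{ground state}; it exists and is unique when $\eps(\mu+\pi^2)>0$ \cite[Prop.~4]{BLT}. It is symmetric about $\frac12$, which is its only critical point.

\begin{thm}\label{T1}
Let $\eps=\pm1$, $s\ge3$, $T>0$, and let $\phi$ be a bound state.
\begin{enumerate}
\item[(i)] If $\phi$ is the ground state, then \eqref{NLS} is locally controllable along $e^{i\mu t}\phi$ if and only if $a\ne\frac12$.
\item[(ii)] In general, \eqref{NLS} is locally controllable along $e^{i\mu t}\phi$ for all $a$ outside a finite set, which does not depend on $s$ or $T$.
\end{enumerate}
\end{thm}

\begin{thm}\label{T2}
Let $\eps=\pm1$, $s\ge3$, $T>0$ and $a\ne\frac12$. There is an open dense set $\mathcal G\subset\Hs$ such that \eqref{NLS} is locally controllable along every free solution with $\varphi(0)\in\mathcal G$.
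\end{thm}

For the linearized problem, the exponent $3$ cannot be lowered without restricting $a$.

\begin{prop}\label{sharp}
Let $\phi$ be the ground state. For all $a$ in a dense $G_\delta$ set, all $T>0$ and $0\le\theta<3$, some state in $H^\theta_{(0)}$ cannot be reached from $0$ by the equation linearized along $e^{i\mu t}\phi$ with a control in $L^2(0,T)$.
\end{prop}

The closest earlier results with finitely many scalar controls concern bilinear control; see \cite{BL,BLT,DN,BDR}. Their local arguments use a lower bound on the coupling to each mode which matches the regularity of the Cauchy problem, so that the inverse function theorem applies. No such bound is available here. An $L^2$ control in general produces only an $L^2$ state, so up to three derivatives are lost. That a nonlinearity can recover directions missed by the linear equation is known from the work of Coron and Cr\'epeau on KdV \cite{CC}, where the missed space is finite dimensional. We know of no earlier exact controllability result for \eqref{NLS}.

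The mechanism is as follows. The source $e^{-i\lambda_nt}\delta_a$ drives the $n$th mode with strength $\sin n\pi a$. The source $e^{i\lambda_nt}\delta_a$ is not resonant and creates only a thin layer $e^{i\lambda_nt-n\pi|x-a|}$. However, the linearized equation contains the term $\varphi^2\bar z$, which reverses the frequency of the layer. If $\partial_x(\varphi^2)\neq0$ at $a$, the odd part of this term acts as a dipole and drives the $n$th mode in proportion to $\cos n\pi a$. The sine and cosine are never both small. The layers are rougher than the rest of the solution, but they are even about $a$, and the control can absorb rough even sources. For this reason a contraction argument suffices.

What remains is a finite-dimensional obstruction, namely eigenvectors of the linearized operator that vanish at $a$. We treat it with the recursion operator of the Zakharov--Shabat hierarchy \cite{AKNS}; see \cite{DS} for the related use of squared eigenfunctions in the stability theory of elliptic solutions. Along the way we show that at the ground state all non-zero eigenvalues are simple. This was assumed for convenience in \cite{LT}, proved outside a countable set of $\mu$ in \cite{BLT}, and verified by rigorous numerics for individual $\mu$ in \cite{CT}.

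Section \ref{S2} states the results on the linearized equation and deduces Theorems \ref{T1} and \ref{T2}. Section \ref{S3} proves those results, using spectral properties listed in Section \ref{Spec}. Open questions are collected in Section \ref{S4}. The Appendix verifies the spectral properties and proves Proposition \ref{sharp}.

\section{Linearization and proof of Theorems \ref{T1} and \ref{T2}}\label{S2}

We fix $a$, $T$ and $s\ge3$, and put
\[
\sigma=s/2,\qquad r=|x-a|,\qquad P=i\partial_t+\partial_x^2,\qquad \jt=(1+\tau^2)^{1/2}.
\]
All equations carry zero boundary conditions, and ``linear'' means linear over $\R$.

\subsection{Function spaces}

Let $\hat F(\tau,x)=\int e^{i\tau t}F(t,x)\,dt$, so that $P$ becomes $\tau+\partial_x^2$. With $|\cdot|_p$ the norm of $L^p(0,1)$, define
\begin{gather*}
\|F\|_{Y^\theta}=\big\|\jt^\theta|\hat F(\tau)|_1\big\|_{L^2_\tau},\qquad
\|f\|_{\cA}=\big\||\hat f(\tau)|_\infty\big\|_{L^1_\tau},\\
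\|f\|_X=\big\|\jt^\sigma|\hat f(\tau)|_\infty+\jt^{\sigma-1/2}|\hat f_x(\tau)|_\infty\big\|_{L^2_\tau}.
\end{gather*}
Then $X\subset Y^\sigma$ and $\cA\subset C(\R;L^\infty)$. Since $\sigma>1$, we have $\|f\|_\cA+\|f_x\|_\cA\lesssim\|f\|_X$. Multiplication by a smooth function with compact support in $t$ is bounded on these spaces.

The subspaces of $Y^\theta$, $H^\theta(\R)$ and $X$ of functions supported in $0\le t\le T$ are denoted by $Y^\theta_T$, $H^\theta_T$ and $X_T$. Elements of $X_T$ are also required to vanish at $x=0,1$.

For $2$-periodic functions $f=\sum_jf^j(t)e^{ij\pi x}$ we use in addition
\[
\|f\|_W=\Big\|\sum_{j\in\Z}(\jt+j^2)^\sigma|\hat f^j(\tau)|\Big\|_{L^2_\tau}.
\]
Clearly $W\subset X$.

Finally, fix $0<r_0<\min(a,1-a)$ and a compact interval $K\subset(0,T)$. The space $\cB$ of \emph{layers} consists of the functions that are supported in $K\times\{r\le r_0\}$, are even about $x=a$, and satisfy
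\[
\|b\|_\cB=\|b\|_\cA+\|b\|_{Y^{\sigma-1/2}}+\|rb\|_{Y^\sigma}<\infty .
\]

\begin{lem}\label{prod}
The Banach spaces $W$, $X$ and $\cB$ are algebras, stable under conjugation. For $f\in X$ and $b\in\cB$,
\[
\|f(\cdot,a)b\|_\cB+\|(f-f(\cdot,a))b\|_{Y^\sigma}\lesssim\|f\|_X\|b\|_\cB .
\]
\end{lem}

\pf A product becomes a convolution in $\tau$, and $\jt^\theta\lesssim\langle\tau'\rangle^\theta+\langle\tau-\tau'\rangle^\theta$ for $\theta\ge0$. Apply Young's inequality, placing the factor that carries the weight in $L^2_\tau$ and the other in $\cA$. For $W$ do the same in $(\tau,j)$, with the unweighted factor in $L^1_\tau\ell^1_j$. In $\cB$ the factor $r$ is placed with the weight:
\[
\|rb_1b_2\|_{Y^\sigma}\lesssim\|rb_1\|_{Y^\sigma}\|b_2\|_\cA+\|b_1\|_\cA\|rb_2\|_{Y^\sigma}.
\]
This gives the algebra properties and the bound for $f(\cdot,a)b$. Since $|\hat f(\tau,x)-\hat f(\tau,a)|\le r|\hat f_x(\tau)|_\infty$, it also gives
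\[
\|(f-f(\cdot,a))b\|_{Y^\sigma}\lesssim\|f_x\|_\cA\|rb\|_{Y^\sigma}+\|f\|_X\|b\|_\cA .
\]
\epf

\begin{lem}\label{free}
For $\psi\in C_c^\infty(\R)$, the map $y(0)\mapsto\psi(t)y$, where $y$ is the free solution, is real analytic from $\Hs$ to $W$.
\end{lem}

\pf Let $\mathcal H^\theta$ be the space of $2$-periodic functions with $(\jt+j^2)^\theta\hat f^j\in L^2_\tau\ell^2_j$. It is an algebra for $\theta\ge1$, because the reciprocal of the weight is then square integrable. Since $H^s(\R/2\Z)$ is an algebra, the usual contraction argument shows that $y(0)\mapsto\psi y$ is analytic into $L^2_tH^s$. By the equation it is analytic into $\mathcal H^1$.

Suppose that it is analytic into $\mathcal H^\theta$ for every $\psi$, where $1\le\theta\le\sigma$. Then so is
\[
P(\psi y)=i\psi'y-\eps\psi|y|^2y .
\]
On the frequency region $|\tau|\le1+2\pi^2j^2$ the $\mathcal H^\sigma$ norm is controlled by the $L^2_tH^s$ norm. On its complement $|\tau-\pi^2j^2|\gtrsim\jt+j^2$. Hence $\psi y$ is analytic into $\mathcal H^{\min(\theta+1,\sigma)}$.

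After finitely many steps, both $\psi y$ and $P(\psi y)$ are analytic into $\mathcal H^\sigma$. Finally $\sup_\tau\sum_j\langle\tau-\pi^2j^2\rangle^{-2}<\infty$, so Cauchy--Schwarz gives $\|f\|_W\lesssim\|(P+i)f\|_{\mathcal H^\sigma}$. \epf

\subsection{The linearized problem}

Let $\varphi$ be a free solution. Choose a real $\psi\in C_c^\infty(-1,T+1)$ equal to $1$ on $[0,T]$, and set
\[
m=2\eps\int_0^1|\varphi|^2dx,\quad \Phi=\psi e^{-imt}\varphi,\quad A=2\eps|\Phi|^2-m\psi^2,\quad B=\eps\Phi^2 .
\]
The number $m$ is constant by conservation of mass. Substitute $y=e^{imt}(\Phi+z)$ and rename $e^{-imt}u$ as $u$. On $[0,T]$, equation \eqref{NLSa} becomes
\begin{equation}\label{zeq}
\cP z+N(z)=u\delta_a,
\end{equation}
where
\[
\cP=P+V,\qquad Vz=Az+B\bar z,\qquad N(z)=\eps(2\Phi|z|^2+\bar\Phi z^2+|z|^2z).
\]

By Lemmas \ref{prod} and \ref{free}, $A,B\in W$ depend analytically on $\varphi(0)$. They are even in $x$, and $A$ has mean zero in $x$. Truncating their Fourier transforms and then cutting off in time, we obtain the following.
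\begin{quote}
$(*)$ In $W$, the functions $A$ and $B$ are limits of finite sums of terms $\alpha(t)\cos j\pi x$ with $\alpha\in C_c^\infty(-2,T+2)$. For $A$ only $j\ge1$ is needed.
\end{quote}

Since $A,B\in C_tH^s$, the equation $\cP z=0$ is well posed in both time directions in $H^\theta_{(0)}$ for $|\theta|\le s$. For $g\in C_c^\infty(0,T)$ let $w_g$ solve $\cP w_g=g\delta_a$, $w_g(0)=0$. Lemma \ref{mom} will show that $w_g(T)\in\Hs$. Let $\mathcal R$ be the closure in $\Hs$ of the space of all these states. We consider two conditions on $\varphi$:
\begin{enumerate}
\item[(C1)] $\partial_x(\varphi^2)(t,a)\ne0$ for some $t\in(0,T)$;
\item[(C2)] $\mathcal R=\Hs$.
\end{enumerate}
Under (C1) we choose $K$ with such a time in its interior.

\begin{thm}\label{lin}
Assume (C1) and (C2). There is a bounded linear map
\[
Y^\sigma_T\times\cB\ni(F,G)\longmapsto(w,b,u)\in X_T\times\cB\times H_T^{\sigma-3/2}
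\]
such that $\cP(w+b)=F+G+u\delta_a$.
\end{thm}

\begin{prop}\label{cond}
Conditions (C1) and (C2) hold in each of the following cases:
\begin{enumerate}
\item[(i)] $\varphi=e^{i\mu t}\phi$, where $\phi$ is the ground state, and $a\ne\frac12$;
\item[(ii)] $\varphi=e^{i\mu t}\phi$, where $\phi$ is a bound state, and $a$ lies outside a finite set independent of $s$ and $T$;
\item[(iii)] $a\ne\frac12$, and $\varphi(0)$ lies in a suitable open dense set $\mathcal G\subset\Hs$.
\end{enumerate}
\end{prop}

We first show that these two statements imply the main results.

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

If $a=\frac12$ and $y_0$ is symmetric about $\frac12$, then by uniqueness so is $y(T)$, whatever the control. This proves the necessity in Theorem \ref{T1}(i). By Proposition \ref{cond}, it remains to show that (C1) and (C2) imply local controllability along $\varphi$.

Let $y^0,y^1$ be the free solutions with $y^0(0)=y_0$ and $y^1(T)=y_1$. Put $z^k=\psi e^{-imt}(y^k-\varphi)$. For small $d$, Lemma \ref{free} gives $\|z^k\|_X\lesssim d$. Take a smooth real $\eta(t)$ equal to $0$ for $t\le T/3$ and to $1$ for $t\ge2T/3$, and let $\zeta=(1-\eta)z^0+\eta z^1$. On $[0,T]$,
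\[
\cP\zeta+N(\zeta)=F_*:=i\eta'(z^1-z^0)+N(\zeta)-(1-\eta)N(z^0)-\eta N(z^1).
\]
The function $F_*$ vanishes for $t\notin[T/3,2T/3]$, and $\|F_*\|_{Y^\sigma}\lesssim d$.

We seek a solution of \eqref{zeq} of the form $z=\zeta+w+b$, with $(w,b)\in X_T\times\cB$. Any such $z$ has the required values at $t=0$ and $t=T$.

Expand $N(\zeta+w+b)-N(\zeta)$ into monomials. Those free of $b,\bar b$ contain $w$ or $\bar w$, so they lie in $X_T\subset Y^\sigma_T$. Each of the others is a layer, or the product of a layer and an element of $X$; we split such products by Lemma \ref{prod}. Thus
\[
N(\zeta+w+b)-N(\zeta)=F(w,b)+G(w,b).
\]
Here $F$ and $G$ take values in $Y_T^\sigma$ and $\cB$. They are continuous polynomials in $(\zeta,w,b)$, all of whose terms have degree two or three.

Applying Theorem \ref{lin} to $(-F_*-F(w,b),-G(w,b))$ defines a new pair $(w,b)$. On a ball of radius $C_0d$, this map has Lipschitz constant $O(d)$, and its value at $0$ has norm $O(d)$. For $C_0$ large and then $d$ small, it is a contraction of the ball. The fixed point solves \eqref{zeq} with $\|u\|_{H^{\sigma-3/2}}\lesssim d$. \epf

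\section{Exact controllability of the linearized equation}\label{S3}

We shall use two elementary estimates. Let $\theta\ge0$ and $\chi\in C_c^\infty(\R)$, and let $F$ be supported in a fixed bounded time interval. Then
\begin{subequations}
\begin{align}
\Big\|\jt^\theta\sum_n|c_n||\hat\chi(\tau\pm\lambda_n)|\Big\|_{L^2_\tau}&\lesssim\|c\|_{\ell^2_{2\theta}},\label{synth}\\
\big\|\big(|\hat F(\pm\lambda_n)|_1\big)_n\big\|_{\ell^2_{2\theta}}&\lesssim\|F\|_{Y^\theta}.\label{samp}
\end{align}
\end{subequations}
Both follow from Schur's test, since $\hat\chi$ decays rapidly and the $\lambda_n$ are separated. For \eqref{samp}, first write $F=\chi F$ with a suitable $\chi$. Estimate \eqref{samp} remains true if $F$ is a measure in $x$ and $|\cdot|_1$ denotes total variation. We use this norm on the space of sources $S=Y^\sigma_T+H^\sigma_T\,\delta_a$.

By \eqref{samp}, the \emph{free moments}
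\[
(M^0F)_n=\iint e^{i\lambda_nt}\sin(n\pi x)\,F\,dx\,dt
\]
satisfy $\|M^0F\|_{\ell^2_{2\theta}}\lesssim\|F\|_{Y^\theta}$. In particular $M^0$ is bounded from $S$ to $\ell^2_s$, and compact from $Y_T^{\sigma+1/2}$ to $\ell^2_s$.

\subsection{The moment map}

\begin{lem}\label{mom}
For $F\in S$ let $w$ solve $\cP w=F$, with $w=0$ for $t\le0$. Put $MF=M^0(F-Vw)$.
\begin{enumerate}
\item[(i)] For large $\gamma$ we have $\|e^{-\gamma t}w\|_X\lesssim\|F\|_S$, and $M:S\to\ell^2_s$ is bounded.
\item[(ii)] We have $w(T)\in\Hs$ and $MF=Jw(T)$, for an isomorphism $J:\Hs\to\ell^2_s$ independent of $F$. If $MF=0$, then $w\in X_T$ and $\|w\|_X\lesssim\|F\|_S$.
\item[(iii)] The operator $M-M^0:S\to\ell^2_s$ is compact.
\end{enumerate}
\end{lem}

\pf (i) The function $v=e^{-\gamma t}w$ must solve $(P+i\gamma+V)v=e^{-\gamma t}F$. Let $\kappa^2=\tau+i\gamma$ with $k=\Im\,\kappa>0$. The Dirichlet Green function of $\partial_x^2+\kappa^2$ is
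\[
E(x,\xi)=-\frac{\sin(\kappa\min(x,\xi))\,\sin(\kappa(1-\max(x,\xi)))}{\kappa\sin\kappa}.
\]
We have $|\sin\kappa x|,|\cos\kappa x|\le\cosh kx$, $|\sin\kappa|\ge\sinh k$ and $2k|\kappa|\ge\gamma$. Therefore
\[
|E|,\ \frac{|E_x|}{|\kappa|}\le\frac{\coth k}{|\kappa|}\le\frac{1}{\sqrt\gamma}+\frac2\gamma .
\]
The operator $V$ is bounded for the norm $\|\jt^\sigma|\hat v|_\infty\|_{L^2_\tau}$. So for large $\gamma$ a Neumann series yields $v$ with this norm finite, and the bound on $E_x$ gives $v\in X$.

On the $n$th sine coefficient, $(P+i\gamma)^{-1}$ is convolution with $-ie^{-i\lambda_nt-\gamma t}1_{t>0}$. Hence $v$ vanishes for $t\le0$, and $w=e^{\gamma t}v$. Since $Vw\in X$ is supported in $[-1,T+1]$, the map $M$ is bounded.

(ii) Integrating $Pw=F-Vw$ gives $w_n(T+1)=-ie^{-i\lambda_n(T+1)}(MF)_n$. For $t\ge T$ we have $\cP w=0$, and the propagator of this equation is an isomorphism of $\Hs$. Both assertions follow.

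(iii) We must show that $F\mapsto M^0(Aw+B\bar w)$ is compact. Keep the map $F\mapsto w$ fixed. Then this operator depends continuously on $A,B\in W$. By $(*)$, it suffices to treat $\alpha(t)\cos(j\pi x)w$ with $j\ge1$, and $\bar\alpha(t)\cos(j\pi x)\bar w$ with $j\ge0$. For $n>j$ their free moments are
\[
\tfrac12\sum_\pm\widehat{(\alpha w)}_{n\pm j}(\lambda_n)
\qquad\text{and}\qquad
\tfrac12\sum_\pm\overline{\widehat{(\alpha w)}_{n\pm j}(-\lambda_n)} .
\]
The source $F'=P(\alpha w)=\alpha F-\alpha Vw+i\alpha'w$ has compact support and $Y^\sigma$ norm $\lesssim\|F\|_S$. Moreover
\[
|\tau-\lambda_l|\,|\widehat{(\alpha w)}_l(\tau)|\le|\hat F'(\tau)|_1 .
\]
In all the terms above $|\tau-\lambda_l|\ge n$. By \eqref{samp} the moments are bounded in $\ell^2_{s+1}$, which embeds compactly in $\ell^2_s$. \epf

\subsection{Even sources}

A layer is in general too rough to belong to $S$. Because it is even, the control can compensate for this.

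\begin{lem}\label{even}
There is a bounded linear map $\cB\ni G\mapsto(w,F,u)\in X_T\times Y^\sigma_T\times H_T^{\sigma-1/2}$ such that
\[
\cP w=G+F+u\delta_a ,
\]
and $G\mapsto MF$ is compact. If also $G\in Y^\sigma$, then $u\in H^\sigma_T$.
\end{lem}

\pf We first solve $Pv=G+u_0\delta_a$, one frequency at a time. For $\tau\ge-1$ let $\kappa^2=\tau$, extend $G$ by zero, and set
\begin{align*}
\hat v(\tau,x)&=\int_r^\infty\frac{\sin\kappa(\xi-r)}{\kappa}\,\hat G(\tau,a+\xi)\,d\xi,\\
\hat u_0(\tau)&=-2\int_0^\infty\cos(\kappa\xi)\,\hat G(\tau,a+\xi)\,d\xi .
\end{align*}
Since $G$ is even, $(\tau+\partial_x^2)\hat v=\hat G$ on both sides of $a$. The function $\hat v$ is continuous and vanishes for $r\ge r_0$, and $\hat v_x$ jumps by $\hat u_0$ at $a$.

For $\tau<-1$ take $\hat u_0=0$ and solve the Dirichlet problem. With $k=|\tau|^{1/2}$, its Green function is $O(k^{-1}e^{-k|x-\xi|})$ and has uniformly bounded $x$-derivative.

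In both ranges,
\begin{gather*}
\jt^{1/2}|\hat v|_\infty+|\hat v_x|_\infty+|\hat u_0|\lesssim|\hat G|_1,\\
|\hat v|_1\lesssim\jt^{-1/2}|r\hat G|_1+\jt^{-1}|\hat G|_1 .
\end{gather*}
Hence $v\in X\cap Y^{\sigma+1/2}$ and $u_0\in H^{\sigma-1/2}$. If $G\in Y^\sigma$, then $u_0\in H^\sigma$.

Choose $\tilde\chi\in C_c^\infty(0,T)$ equal to $1$ on $K$, and put
\[
w=\tilde\chi v,\qquad u=\tilde\chi u_0,\qquad F=i\tilde\chi'v+Vw .
\]
These satisfy the equation and the bounds. If $A,B$ are replaced by smooth functions, then $F$ is bounded in $Y_T^{\sigma+1/2}$. By $(*)$ it follows that $G\mapsto M^0F$ is a norm limit of compact operators. Lemma \ref{mom}(iii) completes the proof. \epf

\subsection{Layers as dipoles, and proof of Theorem \ref{lin}}\label{dip}

Assume (C1). Choose a real $\chi\in C_c^\infty(\R)$, supported in $K$, with
\[
\int\chi\,dt=1,\qquad\Gamma:=\int\chi(t)B_x(t,a)\,dt\ne0 .
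\]
Let $\rho(x)$ be real, smooth, even about $a$, supported in $r<r_0$, and equal to $1$ near $a$. For $c\in\ell^2_{s-2}$ define
\[
b_c=\chi(t)\rho(x)\sum_{n\ge1}\bar c_n\,e^{i\lambda_nt-n\pi r}.
\]
Since $s-2>\frac12$, we have $\|b_c\|_\cA\lesssim\sum|c_n|\lesssim\|c\|_{\ell^2_{s-2}}$. Since $|r^je^{-n\pi r}|_1\lesssim n^{-1-j}$, estimate \eqref{synth} gives
\begin{equation}\label{rb}
\|r^jb_c\|_{Y^{\sigma+(j-1)/2}}\lesssim\|c\|_{\ell^2_{s-2}}\qquad(j=0,1,2).
\end{equation}
Thus $c\mapsto b_c$ is bounded into $\cB$.

Next, $Pe^{i\lambda_nt-n\pi r}=-2n\pi e^{i\lambda_nt}\delta_a$. Therefore
\[
Pb_c=u_c^0\delta_a+G_c^0,\qquad u^0_c=-2\chi\sum_n n\pi\bar c_ne^{i\lambda_nt}\in H_T^{\sigma-3/2}.
\]
Here $G^0_c$ collects the terms in which $\chi$ or $\rho$ is differentiated. The term with $\chi'$ has the same form as $b_c$. The terms with $\rho'$ or $\rho''$ are even, and their summands are exponentially small in $n$. So $G_c^0\in\cB$.

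By Lemma \ref{prod}, $\cP b_c=u_c^0\delta_a+G_c+F_c^0$ with
\begin{align*}
G_c&=G_c^0+A(\cdot,a)b_c+B(\cdot,a)\bar b_c\in\cB,\\
F_c^0&=(A-A(\cdot,a))b_c+(B-B(\cdot,a))\bar b_c\in Y^\sigma_T .
\end{align*}
Let $(v_c,F_c^1,u_c^1)$ be the image of $G_c$ under Lemma \ref{even}. With $F_c=F_c^0-F_c^1$ and $u_c=u_c^0-u_c^1$, we obtain
\begin{equation}\label{layer}
\cP(b_c-v_c)=F_c+u_c\delta_a .
\end{equation}
The map $c\mapsto(v_c,F_c,u_c)$ is bounded into $X_T\times Y^\sigma_T\times H_T^{\sigma-3/2}$.

\begin{lem}\label{dipole}
Up to a compact operator from $\ell^2_{s-2}$ to $\ell^2_s$,
\[
(MF_c)_n=\Gamma\,\lambda_n^{-1}\cos(n\pi a)\,c_n .
\]
\end{lem}

\pf By Lemmas \ref{mom} and \ref{even}, we may replace $MF_c$ by $M^0F_c^0$. By Lemma \ref{prod}, both sides then depend continuously on $A,B\in W$ in operator norm. So by $(*)$ we may take $A,B$ smooth.

Taylor's formula and \eqref{rb} with $j=2$ give
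\[
F_c^0=(x-a)\big(A_x(t,a)b_c+B_x(t,a)\bar b_c\big)
\]
up to a term bounded in $Y_T^{\sigma+1/2}$, whose contribution is compact. Put $\chi_A=\chi A_x(\cdot,a)$ and $\chi_B=\chi B_x(\cdot,a)$. The $n$th free moment of the displayed expression is
\[
\sum_k\big(\bar c_k\hat\chi_A(\lambda_n+\lambda_k)+c_k\hat\chi_B(\lambda_n-\lambda_k)\big)I_{nk},
\]
where
\[
I_{nk}=\int_0^1(x-a)\rho\,e^{-k\pi r}\sin n\pi x\,dx .
\]
Since $|\lambda_n-\lambda_k|\ge n+k$ for $n\ne k$, all coefficients decay faster than any power of $n+k$, except for $\hat\chi_B(0)I_{nn}=\Gamma I_{nn}$. Up to an exponentially small error,
\[
I_{nn}=2\cos(n\pi a)\int_0^\infty\xi e^{-n\pi\xi}\sin(n\pi\xi)\,d\xi=\frac{\cos n\pi a}{\lambda_n}.
\]
\epf

Define
\[
\cT:H^\sigma_T\times\ell^2_{s-2}\to\ell^2_s,\qquad\cT(g,c)=M(g\delta_a+F_c).
\]

\begin{lem}\label{fred}
Under (C1), the range of $\cT$ equals $J\mathcal R$ and has finite codimension.
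\end{lem}

\pf For $f\in\ell^2_s$ take
\[
g=\chi\sum_n\sin(n\pi a)f_ne^{-i\lambda_nt},\qquad c_n=\Gamma^{-1}\lambda_n\cos(n\pi a)f_n .
\]
By \eqref{synth}, $g\in H^\sigma_T$. As in the preceding proof, $(M(g\delta_a))_n=\sin^2(n\pi a)f_n$ up to a compact operator. By Lemma \ref{dipole}, the map $f\mapsto\cT(g,c)$ is the identity plus a compact operator. Hence the range of $\cT$ contains a closed subspace of finite codimension, and is itself closed.

It follows that the range contains $J\mathcal R$. For the reverse inclusion, note that $M(g\delta_a)\in J\mathcal R$ for every $g\in H^\sigma_T$, because $C_c^\infty(0,T)$ is dense in $H^\sigma_T$. If $c$ has finite support, then $G_c\in Y^\sigma$, so $u_c\in H^\sigma_T$. As $b_c-v_c$ vanishes at $t=0$ and $t=T$, equation \eqref{layer} gives $MF_c=-M(u_c\delta_a)\in J\mathcal R$. Such $c$ are dense, which proves the inclusion. \epf

\noindent\textit{Proof of Theorem \ref{lin}.} By (C2) and Lemma \ref{fred}, $\cT$ is onto. Being a map between Hilbert spaces, it has a bounded linear right inverse.

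Given $(F,G)$, Lemma \ref{even} provides $\cP w_1=G+F_1+u_1\delta_a$. Use the right inverse to solve $\cT(g,c)=M(F-F_1)$. By Lemma \ref{mom}(ii) there is $w_2\in X_T$ with
\[
\cP w_2=F-F_1-F_c-g\delta_a .
\]
Adding these two equations and \eqref{layer} gives the assertion, with $w=w_1+w_2-v_c$, $b=b_c$ and $u=u_1-g+u_c$. \epf

\subsection{Spectral properties at a bound state}\label{Spec}

Let $\varphi=e^{i\mu t}\phi$. Multiplying $z$ and $u$ by $e^{i(m-\mu)t}$ turns $\cP z=u\delta_a$, on $[0,T]$, into the autonomous equation
\begin{equation}\label{auto}
iz_t+z_{xx}-\mu z+\eps\phi^2(2z+\bar z)=u\delta_a .
\end{equation}
For $u=0$ and $Z=(\Re z,\Im z)$ this reads $Z_t=LZ$, where
\[
L=\begin{pmatrix}0&L_-\\-L_+&0\end{pmatrix},\qquad
L_-=-\partial_x^2+\mu-\eps\phi^2,\qquad L_+=-\partial_x^2+\mu-3\eps\phi^2 .
\]
We need the following properties of the complexified operator $L$.
\begin{enumerate}
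\item All but finitely many eigenvalues have one-dimensional eigenspaces.
\item Suppose that a non-zero eigenvalue has a one-dimensional eigenspace, spanned by $Z$. If $\phi(a)\phi'(a)\ne0$, then $Z(a)\ne0$.
\item If $\phi$ is the ground state, then $\ker L$ is spanned by $(0,\phi)$. The non-zero eigenvalues are purely imaginary and have no generalized eigenvectors.
\item If $\phi$ is the ground state, every non-zero eigenvalue has a one-dimensional eigenspace.
\end{enumerate}
Property 3 is known; see \cite{LT} and, for both signs of $\eps$, \cite[Prop.~13]{BLT}. The others are proved in the Appendix.

\subsection{Proof of Proposition \ref{cond}}

\textsc{Step 1.} \emph{If $\phi(a)\phi'(a)\ne0$ and no eigenvector of $L$ vanishes at $a$, then (C1) and (C2) hold along $e^{i\mu t}\phi$.}

Condition (C1) is clear, for every control time. For (C2) we use the compactness--uniqueness argument of \cite{BLR}. We work with \eqref{auto}, and $w_g$ now denotes its solution with $u=g$ and $w_g(0)=0$.

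The pairing $\omega(w,z)=\Re\int_0^1iw\bar z\,dx$ identifies the real dual of $\Hs$ with $H^{-s}_{(0)}$. It is conserved by the uncontrolled flow of \eqref{auto}. For a smooth uncontrolled solution $z$, integration by parts gives
\begin{equation}\label{dual}
\omega(w_g(T'),z(T'))=\Re\int_0^{T'}g(t)\,\overline{z(t,a)}\,dt .
\end{equation}
Let $\cI_{T'}$ be the space of uncontrolled solutions $z\in C(\R;H^{-s}_{(0)})$ for which the left side vanishes for all $g\in C_c^\infty(0,T')$. By Lemma \ref{fred}, it has finite dimension for every $T'>0$. It decreases as $T'$ grows. Hence $\cI_{T_1}=\cI_{T_2}$ for some $T/2\le T_1<T_2\le T$.

If $z\in\cI_{T_2}$ and $0\le t\le T_2-T_1$, then $z(\cdot+t)\in\cI_{T_1}$, because \eqref{auto} is autonomous. So the initial values of elements of $\cI_{T_1}$ form a finite-dimensional space invariant under $e^{tL}$. If this space is not zero, its complexification contains an eigenvector $Z$ of $L$, which is smooth by elliptic regularity. Applying \eqref{dual} to the real and imaginary parts of $e^{tL}Z$ gives $Z(a)=0$, a contradiction. Thus $\cI_T\subset\cI_{T_1}=\{0\}$, which is (C2).

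\medskip\noindent\textsc{Step 2.} \emph{Cases (i) and (ii).}

For the ground state, $\phi\phi'$ vanishes in $(0,1)$ only at $\frac12$. So (i) follows from Step 1 and properties 2, 3 and 4.

For a general bound state, $\phi$ and the eigenvectors are analytic on $[0,1]$. Exclude the finitely many zeros of $\phi\phi'$. By properties 1 and 2, only finitely many eigenspaces can then contain an eigenvector vanishing at $a$. An eigenvector is determined by $Z'(0)$, so each eigenspace has dimension one or two. In dimension one the eigenvector has finitely many zeros. In dimension two the determinant of a basis is analytic and behaves like $cx^2$ at $0$, with $c\neq0$; so it too has finitely many zeros. This proves (ii).

\medskip\noindent\textsc{Step 3.} \emph{Case (iii).}

The set $\mathcal O=\{f\in\Hs:f(a)f'(a)\ne0\}$ is the complement of two closed complex hyperplanes. It is therefore open, dense and connected. If $\varphi(0)\in\mathcal O$, then (C1) holds by continuity. Let $\mathcal G$ be the set of $\varphi(0)\in\mathcal O$ for which (C2) holds.

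Fix $f\in\mathcal O$. For $\varphi(0)$ in a small ball about $f$, we can use the same cut-off functions and the same $\gamma$. The source $F_c$ is polynomial in $(A,B)$, and $M$ is given by a Neumann series in $(A,B)$. So $\cT$ depends analytically on $\varphi(0)$. By Lemma \ref{fred}, $\cT\cT^*$ is a self-adjoint Fredholm operator, invertible exactly when (C2) holds.

Decompose $\ell^2_s$ into the kernel of $\cT\cT^*$ at $f$ and its orthogonal complement. On a smaller ball the block on the complement stays invertible. There $\cT\cT^*$ is invertible exactly when the determinant of the finite-dimensional Schur complement is non-zero. This determinant is analytic (we take it to be $1$ if the kernel is trivial).

Hence $\mathcal G$ is open, and in each such ball it is either empty or dense. Its closure in $\mathcal O$ is therefore both open and closed. By (i), $\mathcal G$ contains the ground states. So $\mathcal G$ is dense. \epf

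\section{Concluding remarks}\label{S4}

The following questions are not settled by the arguments above.
\begin{itemize}
\item Is \eqref{NLS} controllable near $0$, or globally, for every $a\ne\frac12$? Condition (C1) fails at $\varphi=0$, so a return argument would be needed.
\item For which excited states does an eigenvector vanish at a point where $\phi\phi'\neq0$? For a non-zero eigenvalue this requires a two-dimensional eigenspace.
\item What happens for other nonlinearities? The layer construction does not use integrability, but our proofs of properties 2 and 4 do.
\end{itemize}

\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Spectral properties of $L$}

A vector $Z=(p,-iq)$ is an eigenvector of $L$ with eigenvalue $-i\beta$ if and only if $(p,q)\ne0$ vanishes at $x=0,1$ and
\begin{equation}\label{pq}
L_+p=\beta q,\qquad L_-q=\beta p .
\end{equation}
Replacing $q$ by $-q$ changes the sign of $\beta$, so we may assume $\Re\,\beta\ge0$.

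\subsection{Large eigenvalues: property 1}\label{large}

The operator $iL$ is a bounded perturbation of a self-adjoint operator with compact resolvent. So the numbers $\beta$ form a discrete set with bounded imaginary parts. The functions $f^\pm=p\pm q$ satisfy
\begin{equation}\label{fpm}
(f^\pm)''\pm\beta f^\pm=(\mu-2\eps\phi^2)f^\pm-\eps\phi^2f^\mp .
\end{equation}
As in \cite{LT}, use the Dirichlet Green function for $f^-$ and variation of constants for $f^+$. For large $\beta$ this gives
\begin{equation}\label{asy}
|f^-|_\infty\lesssim\frac{|f^+|_\infty}{|\beta|},\qquad
\Big|f^+-(f^+)'(0)\frac{\sin\sqrt\beta x}{\sqrt\beta}\Big|_\infty\lesssim\frac{|f^+|_\infty}{|\beta|^{1/2}} .
\end{equation}
So an eigenvector is determined by the single number $(f^+)'(0)$. \epf

\subsection{The recursion operator: property 2}

Let $\beta\ne0$, and let $(p,q)$ solve \eqref{pq}, for the moment without boundary conditions. Put
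\[
v=\frac{\phi'q-\phi q'}{\beta},\qquad R(p,q)=(\tilde p,\tilde q):=(q',\ p'+2\eps\phi v).
\]
Since $L_-\phi=0$, we have $v'=\phi p$. Using this and differentiating \eqref{pq}, we find
\begin{align*}
L_+q'&=\beta p'+2\eps\phi(\phi'q-\phi q')=\beta\tilde q,\\
L_-p'&=\beta q'+6\eps\phi\phi'p+2\eps\phi^2p',\\
L_-(\phi v)&=-3\phi\phi'p-\phi^2p' .
\end{align*}
The last two lines give $L_-\tilde q=\beta\tilde p$. Thus $R$ maps solutions of \eqref{pq} to solutions.

With $\tilde v=(\phi'\tilde q-\phi\tilde q')/\beta$, a second application gives
\begin{equation}\label{R2}
R^2\begin{pmatrix}p\\q\end{pmatrix}
=\begin{pmatrix}\tilde q'\\ q''+2\eps\phi\tilde v\end{pmatrix}
=\begin{pmatrix}(\mu-\eps\phi^2)p-\beta q+2\eps\phi'v\\ (\mu-\eps\phi^2)q-\beta p+2\eps\phi\tilde v\end{pmatrix}.
\end{equation}
If $p=q=0$ at an endpoint, then $v=0$ there and \eqref{R2} vanishes too. Hence $R^2$ preserves each eigenspace of $L$ with $\beta\ne0$.

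Suppose that the eigenspace is one-dimensional, so that $R^2(p,q)=\nu(p,q)$. Assume $p(a)=q(a)=0$ and $\phi(a)\phi'(a)\ne0$. Then \eqref{R2} gives
\[
\tilde q'(a)=v(a)=\tilde v(a)=0 .
\]
From $v(a)=0$ we get $q'(a)=0$. From $\tilde v(a)=\tilde q'(a)=0$ we get $\tilde q(a)=0$, and so $p'(a)=0$. All Cauchy data vanish at $a$. Hence $(p,q)=0$, a contradiction. \epf

\subsection{Simplicity at the ground state: property 4}

By property 3 we may take $\beta>0$ and work with real solutions. Suppose that the eigenspace $\mathcal E$ has dimension two.

\medskip\noindent\textsc{Step 1.} \emph{The eigenvalues of $R^2$ on $\mathcal E$.}

Since $\phi>0$, the operator $L_-$ is non-negative and its kernel is spanned by $\phi$. Consider on $\mathcal E$ the form
\[
\big[(p_1,q_1),(p_2,q_2)\big]=\int_0^1p_1q_2=\beta^{-1}\int_0^1(L_-q_1)q_2 .
\]
It is symmetric. It is positive definite, because $L_-q=0$ forces $p=0$ and then $q=0$. Moreover
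\[
\big[R^2(p_1,q_1),(p_2,q_2)\big]=\int_0^1\tilde q_1'q_2=-\beta^{-1}\int_0^1(L_+\tilde p_1)\tilde p_2 .
\]
This is symmetric as well, since $\tilde p_k'=q_k''=0$ at the endpoints. So $R^2$ has real eigenvalues on $\mathcal E$.

Put $e=\phi'(0)^2$. Differentiating \eqref{R2} at $0$ shows that, in the coordinates $(p'(0),q'(0))$,
\[
R^2=\begin{pmatrix}\mu&-\beta\\-\beta+2\eps e/\beta&\mu\end{pmatrix}.
\]
Its eigenvalues are $\mu\pm\alpha$, where $\alpha\ge0$ and $\alpha^2=\beta^2-2\eps e$. Take a real eigenvector $(p,q)\in\mathcal E$ for $\nu=\mu+\alpha$, and set
\[
h=\alpha+\eps\phi^2,\qquad D=\beta^2+2\eps\nu\phi^2 .
\]

\medskip\noindent\textsc{Step 2.} \emph{We have $h>0$ on $(0,1)$ and $D>0$ on $[0,1]$.}

Let $k=\phi(\frac12)^2=\max\phi^2$. The first integral $\phi'^2=e+\mu\phi^2-\eps\phi^4/2$ gives $2\eps e=k^2-2\eps\mu k$.

For $\eps=1$ the claim about $h$ is obvious. For $\eps=-1$, the inequality $\phi''(\frac12)\le0$ gives $\mu\le-k$. Then $\alpha^2=\beta^2-k^2-2\mu k>k^2$, so $h>0$.

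The function $D$ is affine in $\phi^2$. It equals $\beta^2$ where $\phi=0$, and $(\alpha+\eps k)^2>0$ where $\phi^2=k$. So $D>0$.

\medskip\noindent\textsc{Step 3.} \emph{The contradiction.}

The first row of \eqref{R2} gives $\tilde q'=\nu p$. Inserting this in $\tilde v$, we can write the second row as
\[
Dp=-\beta hq+2\eps\phi\phi'\tilde q .
\]
No boundary condition was used here, so the same identity holds for $R(p,q)$:
\[
Dq'=-\beta h\tilde q+2\eps\nu\phi\phi'q .
\]
Since $D'=4\eps\nu\phi\phi'$, the functions $Q=q/\sqrt D$ and $\tilde Q=\tilde q/\sqrt D$ satisfy
\[
Q'=-\frac{\beta h}{D}\,\tilde Q,\qquad\tilde Q'=-\nu\,\frac{\beta h}{D}\,Q .
\]
In the increasing variable $\xi=\int_0^x\beta h/D$, this reads $Q_{\xi\xi}=\nu Q$. As $Q\not\equiv0$ vanishes at both ends, $\nu<0$. But then
\[
2\nu\int_0^1pq=\int_0^1(\tilde q'q-\tilde qq')=\beta\int_0^1h\,(\tilde Q^2-\nu Q^2)>0 .
\]
So $\int_0^1pq<0$, contrary to the positivity established in Step 1. \epf

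\section{Proof of Proposition \ref{sharp}}

For every large $n$ there is a real $\beta_n=\lambda_n+O(1)$ for which \eqref{pq} has a non-zero Dirichlet solution \cite[Prop.~13(iii)]{BLT}. By \eqref{fpm} and \eqref{asy}, we can normalize real solutions so that, uniformly in $x$,
\[
f_n^+=\sin n\pi x+O(n^{-1}),\qquad (f_n^+)'=O(n),\qquad f_n^-=O(n^{-2}).
\]
Then \eqref{fpm} gives
\[
(\partial_x^2-\beta_n)\Big(f_n^--\frac{\eps\phi^2f_n^+}{2\beta_n}\Big)=O(n^{-1}).
\]
By the maximum principle, $f_n^-=\eps\phi^2f_n^+/(2\beta_n)+O(n^{-3})$.

Any given open interval contains a zero of $f_n^+$ once $n$ is large. So the open sets $\bigcup_{n\ge n_0}\{x:|f_n^+(x)|<n^{-3}\}$ are dense. Let $a$ belong to their intersection, a dense $G_\delta$. Along a subsequence, $|f_n^+(a)|+|f_n^-(a)|=O(n^{-3})$.

The functions
\[
z_n=e^{-i\beta_n(t-T)}f_n^++e^{i\beta_n(t-T)}f_n^-
\]
solve \eqref{auto} with $u=0$. Identity \eqref{dual} also holds for $L^2$ controls. It shows that every reachable state $w$ satisfies $\omega(w,z_n(T))=O(n^{-3})$ along the subsequence.

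If all of $H^\theta_{(0)}$ were reachable, the uniform boundedness principle would give $n^3|\omega(w,z_n(T))|\le C\|w\|_\theta$ along this subsequence. Taking $w=i\sin n\pi x$ yields $n^3\lesssim n^\theta$, which is impossible for $\theta<3$. \epf

\end{document}
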